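# A Short Convergence Proof for Distributed Gradient Based Q-Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a self-contained proof of the convergence theorems of Stanković, Beko and Stanković for consensus-based Greedy-GQ. It rests on two observations: 1) the fast iterate enters the slow recursion through one scalar, whose energy is bounded by a one-line pathwise inequality, and 2) once the update is replaced by its supremum over a small ball, averaging needs only a law of large numbers that does not involve the iterates. The same argument covers greedy and Gibbs policies and invokes no stochastic approximation theorem. An example shows that the conclusion about stationary points cannot be made to hold at all late times.

## I. Introduction

Greedy-GQ [2] learns a linear approximation of the optimal Q-function from off-policy data, by two-time-scale descent on the projected Bellman error. Stanković, Beko and Stanković [1] combined it with consensus over a random directed network. Their Theorem 1 identifies the mean dynamics on both time-scales, and their Theorem 2 places the late iterates near a bounded set of stationary points. The proof uses the distributed stochastic approximation theorem of Kushner and Yin [3], with its martingale problem and Skorokhod embedding. It then applies the Borkar–Meyn scaling [4] and analyzes a piecewise linear system at infinity, following [2].

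We know of no other proof for this algorithm. For a single agent, Yu [5] treats constrained gradient TD policy evaluation by weak convergence, and [6] treats two-time-scale Markovian recursions with an application to policy evaluation. Finite-time bounds for single-agent Greedy-GQ are obtained in [7], assuming a smooth policy and geometric mixing. Discontinuous mean fields are handled through differential inclusions in [8], [9], and over a fixed symmetric network with diminishing steps in [10].

Here we prove both theorems of [1] directly. The only probabilistic limit theorems used are the ergodic theorem and the Prokhorov and portmanteau theorems. No mixing rate, moment estimate for the tracking error, or dynamics at infinity is needed. The discontinuity of the greedy update needs no separate averaging argument.

The individual devices are known, and our contribution is their combination. The pathwise inequality is the energy bound for the LMS filter [11], [12]. Suprema over small balls come from Wald's consistency proof [13]. The weighted network average is from [14], [3], freezing the slow variable is from [15], and passing to a limit on the whole time axis is from [16]. The nonsmooth chain rule is a special case of those in [17], [18]. The Lyapunov function $|\theta|^2$ appears already in [1], [2].

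Section II recalls the algorithm, and Section III treats its mean field and the network. Section IV proves the theorems. Section V gives the example.

## II. Problem Formulation. Definition of the Algorithm

The state and action sets are finite. At time $n$, agent $i\in\{1,\dots,N\}$ observes a transition and a reward under its own fixed behavior policy. Denote this observation by $Z_i(n)$, with generic value $z=(s,a,s',r)$. Let $\phi_i(n)=\phi(s,a)\in\mathbb R^p$ be its feature vector and $S_i'(n)$ its next state.

We use only that each $\{Z_i(n)\}$ is stationary and ergodic, with square integrable rewards. This is the steady-state model of [1], with its implicit conditions (one recurrent class, finite reward variance) written out.

Put $Q_\theta(s,a)=\theta^T\phi(s,a)$ and $V_\theta(s)=\sum_a\pi_\theta(a|s)Q_\theta(s,a)$. The target policy $\pi_\theta$ is of one of two kinds.

- *Greedy:* $V_\theta(s)=\max_aQ_\theta(s,a)$, and $\partial V_\theta(s)$ is the convex hull of the features of the maximizing actions.
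- *Gibbs:* $\pi_\theta(a|s)\propto\exp\kappa(Q_\theta(s,a))$, and $\partial V_\theta(s)=\{\nabla V_\theta(s)\}$. Differentiability of $\kappa$ is understood as $\kappa\in C^1$.

In both cases $V_\theta$ is locally Lipschitz in $\theta$, and $\partial V_\theta$ is locally bounded with closed graph. Define
$$\delta(\theta,z)=r+\gamma V_\theta(s')-\theta^T\phi(s,a),\qquad \delta_i(n)=\delta(\theta_i(n),Z_i(n)),\qquad y_i(n)=\phi_i(n)^Tw_i(n).$$
Given weights $q_i>0$, random row-stochastic matrices $A(n)=[a_{ij}(n)]$ and arbitrary fixed initial values, the algorithm is
$$\theta_i(n+1)=\sum_ja_{ij}(n)[\theta_j(n)+\alpha u_j(n)],\qquad u_i(n)=q_i[\delta_i(n)\phi_i(n)-\gamma y_i(n)\hat\phi_i(n)],\tag{1}$$
$$w_i(n+1)=w_i(n)+\beta[\delta_i(n)-y_i(n)]\phi_i(n).\tag{2}$$

The subgradient estimate $\hat\phi_i(n)$ is bounded whenever $\theta_i(n)$ is. Its conditional mean $d_i(n)$, given all observations, all matrices and all earlier estimates, lies in $\partial V_{\theta_i(n)}(S_i'(n))$. This covers both choices in [1, Remark 2]: the feature of any maximizing action, and the sampled Gibbs gradient.

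We write $|\Theta(n)|=\max_i|\theta_i(n)|$, $|u(n)|=\max_i|u_i(n)|$ and $|X(n)|=\max_i\max(|\theta_i(n)|,|w_i(n)|)$.

## III. Global Model

Time arguments are omitted in stationary expectations. Let $C_i=E\phi_i\phi_i^T$, which is invertible by (A7) below, and set
$$e_i(\theta)=E\,\delta(\theta,Z_i)\phi_i,\qquad w_i^*(\theta)=C_i^{-1}e_i(\theta),\qquad J(\theta)=\sum_iq_i\,e_i(\theta)^TC_i^{-1}e_i(\theta),$$
$$g_i(\theta,d,z)=q_i[\delta(\theta,z)\phi(s,a)-\gamma d\,\phi(s,a)^Tw_i^*(\theta)].$$
Let $G(\theta)$ be the set of vectors
$$v=\frac1N\sum_iE\,g_i(\theta,d_i,Z_i)=\frac1N\sum_iq_i\,E[(\phi_i-\gamma d_i)\phi_i^T]\,w_i^*(\theta),\tag{3}$$
where $d_i\in\partial V_\theta(S_i')$ is any function of agent $i$'s transition. The map $G$ is locally bounded, with closed graph and compact convex values. The mean dynamics and its stationary set are
$$\dot\theta\in G(\theta),\qquad \Sigma=\{\theta:0\in G(\theta)\}.\tag{4}$$
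Solutions are absolutely continuous and satisfy the inclusion almost everywhere.

*Remark 1:* Formula (3) is the right side of the ODE [1, (21)]. It gives a single vector except at greedy ties, where we admit every choice of subgradient that the algorithm admits. With one fixed rule for ties, the ODE may have neither a solution nor a stationary point (Section V).

*1) Consensus Part:* Let $\mathcal F_n=\sigma(A(k),k<n)$. Assumptions are numbered as in [1].

(A1) All diagonal entries and all nonzero entries of $A(n)$ are at least $\alpha_0>0$.

(A2) The communication graph is strongly connected.

(A3) There are $p_0>0$ and $n_0$ such that, given $\mathcal F_n$, each arc is used during $[n,n+n_0]$ with probability at least $p_0$.

**Lemma 1** (cf. [3]): Under (A1)–(A3) there are probability vectors $\psi(m)$, determined by the matrices, such that $\psi(m)^T=\psi(m+1)^TA(m)$ and
$$\varepsilon_k(m)=\|A(m+k-1)\cdots A(m)-\mathbf 1\psi(m)^T\|_\infty\le2$$
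satisfies $\sup_mE\varepsilon_k(m)\to0$ as $k\to\infty$.

*Proof:* Fix a walk of $L$ arcs that starts at agent 1 and visits every agent. In a block of $b=L(n_0+1)$ steps, its arcs are used in order with conditional probability at least $p_0^L$. The product over such a block has all entries of its first column at least $\alpha_0^b$.

A stochastic matrix maps the interval spanned by the entries of a vector into itself, and such a product shortens it by the factor $1-\alpha_0^b$. The intervals spanned by column $j$ of $A(m+k-1)\cdots A(m)$ are therefore nested, with mean length at most $(1-p_0^L\alpha_0^b)^{\lfloor k/b\rfloor}$. Let $\psi_j(m)$ be their common point. The identity follows by splitting off the factor $A(m)$. ■

(A4) $E|E[\psi_i(n)|\mathcal F_k]-1/N|\to0$ as $n-k\to\infty$. The value $1/N$ is the normalization adopted in [1].

(A5) The matrices are independent of the observations.

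**Lemma 2:** Under (A1)–(A5), if $Ef(Z_i)^2<\infty$, then as $\ell\to\infty$
$$\frac1\ell\sum_{n=m}^{m+\ell-1}\psi_i(n)f(Z_i(n))\to\frac1NEf(Z_i)\quad\text{in }L^2,\text{ uniformly in }m.$$

*Proof:* The variable $\xi(n)=\psi_i(n)-1/N$ is within $\varepsilon_k(n)$ of an $\mathcal F_{n+k}$-measurable variable bounded by 1. So for $n'\ge n+2k$,
$$|E\xi(n)\xi(n')|\le E\varepsilon_k(n)+E|E[\xi(n')|\mathcal F_{n+k}]|,$$
which tends to zero uniformly as $k\to\infty$. By (A5), the same holds with $\xi(n)f(Z_i(n))$ in place of $\xi(n)$, up to a factor $Ef^2$. Expanding the square shows that the averages of $\xi(n)f(Z_i(n))$ vanish in $L^2$. The ergodic theorem handles the remaining term $f(Z_i(n))/N$. ■

Put $\bar\theta(n)=\sum_i\psi_i(n)\theta_i(n)$ and $D(n)=\max_{i,j}|\theta_i(n)-\theta_j(n)|$. Lemma 1 and (1) give
$$\bar\theta(n+1)=\bar\theta(n)+\alpha\sum_i\psi_i(n)u_i(n),\tag{5}$$
$$|\theta_i(m+k)-\bar\theta(m)|\le\varepsilon_k(m)|\Theta(m)|+\alpha\sum_{n=m}^{m+k-1}|u(n)|,\tag{6}$$
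$$|\Theta(n+1)|\le|\Theta(n)|+\alpha|u(n)|,\qquad D(n+1)\le D(n)+2\alpha|u(n)|.\tag{7}$$

## IV. Convergence Analysis

(A6) The variables $|X(n)|$ are tight. As usual [3], [16], this is uniform in $n$ and in small step sizes.

(A7) Every $C_i$ is nonsingular.

(A8) The limit $\pi^\infty_\theta=\lim_{c\to\infty}\pi_{c\theta}$ exists uniformly on compact sets. We also admit the softmax $\kappa(x)=x/\tau$, $\tau>0$, which is used in the simulations of [1] although its convergence is only pointwise.

(A9) For every $\theta$, the matrix $\sum_iq_i\,E\,\phi_i\big[\phi_i-\gamma\sum_a\pi^\infty_\theta(a|S_i')\phi(S_i',a)\big]^T$ is nonsingular.

Assume (A1)–(A9) from now on. Limits are taken along $\beta\to0$, $\alpha/\beta\to0$. The starting indices and window lengths in the statements are deterministic and may depend on $(\alpha,\beta)$. We write $o_P(1)$ for convergence to zero in probability and $O_P(1)$ for boundedness in probability.

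**Lemma 3:** a) Along every solution of (4), $\frac{d}{dt}J(\theta)=-2N|\dot\theta|^2$ almost everywhere.

b) There are $\lambda,\rho>0$ such that $\theta^Tv\le-\lambda|\theta|^2$ whenever $|\theta|\ge\rho$ and $v\in G(\theta)$. Hence solutions satisfy
$$|\theta(t)|\le\max\{\rho,\ e^{-\lambda L}|\theta(t-L)|\},\qquad L\ge0.\tag{8}$$

*Proof:* a) At almost every $t$, the functions $\theta(t)$ and $V_{\theta(t)}(s)$ are differentiable. There $\frac d{dt}V_{\theta(t)}(s)=d^T\dot\theta(t)$ for every $d\in\partial V_{\theta(t)}(s)$. In the greedy case this holds because $V_{\theta(\cdot)}(s)-d^T\theta(\cdot)$ is nonnegative and vanishes at $t$. Take the $d_i$ that represent $\dot\theta$ in (3). Then $\dot e_i=-E[\phi_i(\phi_i-\gamma d_i)^T]\dot\theta$, so $\dot J=2\sum_iq_iw_i^{*T}\dot e_i=-2N|\dot\theta|^2$.

b) The function $V^\infty_\theta(s)=\sum_a\pi_\theta^\infty(a|s)Q_\theta(s,a)$ is positively homogeneous. We claim that it is continuous, and that $V_\theta(s)$ and every $d^T\theta$ with $d\in\partial V_\theta(s)$ equal $V^\infty_\theta(s)+O(1)$.

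- For the greedy policy, all three quantities equal $\max_aQ_\theta(s,a)$.
- For the softmax, $V^\infty_\theta=\max_aQ_\theta$ and $\theta^T\nabla V_\theta=V_\theta+\mathrm{Var}_{\pi_\theta}(Q_\theta)/\tau$. An action whose value is $h$ below the maximum has probability at most $e^{-h/\tau}$, so this gap has bounded mean and variance.
- For a Gibbs policy with uniform convergence, $\pi^\infty_\theta$ is continuous and scale invariant, hence equal to $\pi_0$. Then $\pi_\theta=\pi_{c(\theta/c)}\to\pi_0$ as $c\to\infty$. So $\pi_\theta=\pi_0$, and all three quantities are the same linear function.

With $h_i(\theta)=E\,\phi_i[\phi_i^T\theta-\gamma V_\theta^\infty(S_i')]$, we get $e_i=-h_i+O(1)$, and (3) gives
$$\theta^Tv=-\frac1N\sum_iq_i\,h_i(\theta)^TC_i^{-1}h_i(\theta)+O(1+|\theta|).$$
The sum is continuous and homogeneous of degree two. It is positive on the unit sphere, because $\sum_iq_ih_i(\theta)\ne0$ there by (A9). ■

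The next lemma is the basic estimate. Fix $K,T>0$ and a starting index $m$. If $|X(m)|>K$, put $\sigma=m$. Otherwise let $\sigma$ be the first $n\ge m$ with $|\Theta(n)|>K+1$ or $\alpha(n-m)\ge T$. Define
$$\mathcal E=\alpha\sum_{m\le n<\sigma}\Big(|u(n)|^2+\sum_iy_i(n)^2\Big).$$

**Lemma 4:** For small step sizes, $E\mathcal E$ is bounded uniformly in $m,\alpha,\beta$. If $\alpha\ell\to0$, then $\alpha\sum_{n=m}^{m+\ell-1}|u(n)|=o_P(1)$.

*Proof:* Once $\beta\max|\phi|^2\le1$, squaring (2) gives
$$|w_i(n+1)|^2-|w_i(n)|^2\le2\beta(\delta_i-y_i)y_i+\beta(\delta_i-y_i)^2=\beta(\delta_i^2-y_i^2).$$
Summing over $m\le n<\sigma$ yields $\alpha\sum y_i^2\le(\alpha/\beta)K^2+\alpha\sum\delta_i^2$. Before $\sigma$, $\delta_i$ differs from the reward by a bounded amount, and $|u_i|\le\mathrm{const}\,(|\delta_i|+|y_i|)$. There are at most $T/\alpha+1$ terms, so the first claim follows.

For the second, Cauchy–Schwarz bounds the sum stopped at $\sigma$ by $\sqrt{\alpha\ell\,\mathcal E}=o_P(1)$. If this bound is at most 1, $\alpha\ell<T$ and $|X(m)|\le K$, then (7) shows that $\sigma>m+\ell$. Now let $K\to\infty$ and use (A6). ■

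By (6) and Lemma 4,
$$\theta_i(m+\ell)-\bar\theta(m)=o_P(1)\qquad\text{if }\ell\to\infty,\ \alpha\ell\to0.\tag{9}$$
In particular, $D(n)=o_P(1)$ whenever $n\to\infty$.

We interpolate sequences linearly. The piecewise constant interpolation of [1] has the same limits, since these are continuous.

**Theorem 1:** a) *(Fast time-scale.)* Let $m$ be arbitrary, put $\vartheta=\bar\theta(m)$, and let $\omega_i$ solve
$$\dot\omega_i=e_i(\vartheta)-C_i\omega_i,\qquad\omega_i(0)=w_i(m).\tag{10}$$
Then $\max_{k\le T/\beta}|w_i(m+k)-\omega_i(\beta k)|=o_P(1)$ for every $T$. So, by (A6), the paths $w_i(m+t/\beta)$ are tight, and their weak limits solve this ODE with a constant parameter. Moreover,
$$w_i(n)-w_i^*(\theta_i(n))=o_P(1)\qquad\text{if }\beta n\to\infty.\tag{11}$$

b) *(Slow time-scale.)* If $m\to\infty$, the paths $(\theta_i(m+t/\alpha))_{i\le N}$ are tight in $C[0,\infty)$. Every weak limit has the form $(\theta(\cdot),\dots,\theta(\cdot))$, where $\theta(\cdot)$ solves (4). If also $\alpha m\to0$, as for the index $n_\alpha$ of [1], then $\theta(0)=\bar\theta(0)$.

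*Proof of a):* Drop the index $i$. Write $n=m+l$, $\phi=\phi(n)$ and $\Delta_k=w(m+k)-\omega(\beta k)$. By (A6), $\omega$ and its first two derivatives are $O_P(1)$ uniformly on $[0,T]$. Thus, uniformly in $k\le T/\beta$,
$$\begin{aligned}\Delta_k={}&-\beta\sum_{l<k}\phi\phi^T\Delta_l+\beta\sum_{l<k}[\delta(n)-\delta(\vartheta,Z(n))]\phi\\&+\beta\sum_{l<k}[\delta(\vartheta,Z(n))\phi-e(\vartheta)]-\beta\sum_{l<k}(\phi\phi^T-C)\,\omega(\beta l)+o_P(1).\end{aligned}$$
We check that the last three sums are $o_P(1)$ uniformly in $k$.

Apply (6) and Lemma 4 with $\ell=\lceil T/\beta\rceil$. They give $\max_l|\theta(n)|=O_P(1)$ and $\beta\sum_l|\theta(n)-\vartheta|=o_P(1)$. As $V_\theta$ is locally Lipschitz, this settles the second sum.

By stationarity and Birkhoff's theorem, every integrable $f$ satisfies
$$\max_{k\le T/\beta}\Big|\beta\sum_{l<k}[f(Z(m+l))-Ef]\Big|=o_P(1).$$
The third sum is a finite combination of such sums with $O_P(1)$ coefficients. The fourth reduces to such a sum by summation by parts. Gronwall's inequality now gives $\max_k|\Delta_k|=o_P(1)$.

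For (11), start at $m=n-\lfloor T/\beta\rfloor$. Solving (10) and using (9),
$$w(n)-w^*(\theta(n))=e^{-TC}[w(m)-w^*(\vartheta)]+o_P(1).$$
By (A6) the bracket is tight uniformly in $T$. Since $C$ is positive definite, letting $T\to\infty$ proves (11).

*Proof of b):* Fix $T$ and $K\ge\rho$, and put $\zeta=\min\{T,\alpha(\sigma-m)\}$. For $t\in[0,T]$, let $x(t)=\bar\theta(m+\min(t,\zeta)/\alpha)$ if $|X(m)|\le K$, and $x(t)=0$ otherwise.

*Step 1: tightness and consensus.* We have $|x(0)|\le K$, and (5) gives $\int_0^T|\dot x|^2\le\mathcal E$. The sets $\{|x(0)|\le K,\ \int|\dot x|^2\le M\}$ are compact in $C[0,T]$. Hence $(x,\zeta)$ is tight, and in any weak limit $(x^\circ,\zeta^\circ)$ the path is absolutely continuous and constant after $\zeta^\circ$.

Place a grid of spacing $\lfloor\eta/\alpha\rfloor$ on the window, starting at $m$. It has boundedly many points, and $D=o_P(1)$ at each. By (7), between grid points and up to $\sigma$, $D$ grows by at most $2\sqrt{\eta\mathcal E}$. As $\eta>0$ is arbitrary,
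$$\max_{m\le n\le\sigma}D(n)=o_P(1).\tag{12}$$

*Step 2: elimination of $w$ and $\hat\phi$.* Put $y_i^*(n)=\phi_i(n)^Tw_i^*(\theta_i(n))$ and $g_i(n)=g_i(\theta_i(n),d_i(n),Z_i(n))$. Then
$$u_i-g_i=-\gamma q_i[(y_i-y_i^*)\hat\phi_i+y_i^*(\hat\phi_i-d_i)].$$
At $n=m+\lfloor t/\alpha\rfloor$, the function $1_{n<\sigma}(y_i-y_i^*)$ is bounded in $L^2(P\times dt)$ by Lemma 4. It is $o_P(1)$ for each $t>0$ by (11), so it tends to zero in $L^1(P\times dt)$.

The terms $1_{n<\sigma}\psi_iy_i^*(\hat\phi_i-d_i)$ are bounded martingale differences for the conditioning that defines $d_i$. Thus $\alpha$ times their sum has variance $O(\alpha)$.

Fix $t_1<t_2$ and let $I=\{n:t_1\le\alpha(n-m)<t_2\}$. Rounding the endpoints costs at most $2\sqrt{\alpha\mathcal E}$. So on $\{t_2<\zeta\}$, (5) becomes
$$x(t_2)-x(t_1)=\alpha\sum_{n\in I}\sum_i\psi_i(n)g_i(n)+o_P(1).\tag{13}$$

*Step 3: averaging.* Fix $\nu\in\mathbb R^p$ and an open ball $B$, and let $2B$ be the concentric ball of twice the radius. Define
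$$f_i(z)=\sup\{\nu^Tg_i(\theta,d,z):\theta\in2B,\ d\in\partial V_\theta(s')\},\qquad H(B,\nu)=\frac1N\sum_iEf_i(Z_i).$$
Note that $|f_i(z)|\le\mathrm{const}\,(1+|r|)$.

Suppose $t_2<\zeta$ and $x([t_1,t_2])\subset B$. By (12), outside an event of vanishing probability, $\theta_i(n)\in2B$ for all $n\in I$, and so $\nu^Tg_i(n)\le f_i(Z_i(n))$. By (13) and Lemma 2, for each $\eta>0$ the event
$$t_2<\zeta,\qquad x([t_1,t_2])\subset B,\qquad\nu^T[x(t_2)-x(t_1)]>(t_2-t_1)H(B,\nu)+\eta$$
has vanishing probability. These conditions define an open set of pairs $(x,\zeta)$, which therefore has probability zero in the limit.

Discard these null sets for all rational $t_1,t_2,\nu,\eta$ and $B$. At every point of differentiability $t\in(0,\zeta^\circ)$, we obtain $\nu^T\dot x^\circ(t)\le H(B,\nu)$ for all rational $\nu$ and $B\ni x^\circ(t)$. Shrink $B$ to $x^\circ(t)$. The closed graph of $\partial V$ and dominated convergence give
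$$\nu^T\dot x^\circ(t)\le\max\{\nu^Tv:v\in G(x^\circ(t))\}.$$
Since $G$ has compact convex values, $x^\circ$ solves (4) on $[0,\zeta^\circ]$.

*Step 4: removal of the stopping.* By (8), $|x^\circ(t)|\le K$ for all $t$. But $|X(m)|\le K$ and $\zeta<T$ together force $|x(\zeta)|>K+1-D(\sigma)$. By (12) and the portmanteau theorem, this event has vanishing probability. So $\limsup P(\zeta<T)$ is arbitrarily small for large $K$, by (A6).

On $\{\zeta=T\}$, every agent's path is uniformly within $o_P(1)$ of $x$. This proves tightness and identifies the limits. The initial value follows from (9), applied from time 0. ■

*Remark 2:* When (4) has unique solutions, as for the softmax, the whole family started at $n_\alpha$ converges. The proof of a) also applies when each $\theta_i$ is held at any prescribed value, and the second sum is then absent.

Let $\Lambda$ be the union of the ranges of all bounded solutions of (4) defined on $\mathbb R$. It is invariant by construction, and (8) gives
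$$\Sigma\subset\Lambda\subset\{|\theta|\le\rho\}.$$
Thus both sets are bounded. Write $N_\epsilon$ for the $\epsilon$-neighborhood.

**Theorem 2:** Let $n'$ be any integers with $\alpha n'\to\infty$. There are $T_{\alpha,\beta}\to\infty$ with the following properties.

a) For every $\epsilon>0$ and every $i$,
$$P\{\theta_i(n'+k)\in N_\epsilon(\Lambda)\text{ for all }k\in[0,T_{\alpha,\beta}/\alpha]\}\to1.$$

b) There are integers $k\in[0,T_{\alpha,\beta}/\alpha]$, depending on the step sizes, such that for every $\epsilon>0$ and every $i$,
$$P\{\theta_i(n'+k)\notin N_\epsilon(\Sigma)\}\to0.$$
Indeed, $k$ may be chosen freely outside a vanishing fraction of this window.

Part b) is the statement displayed in [1, Theorem 2]. Part a) is the convergence to a bounded invariant set announced in the abstract of [1].

*Proof:* a) Apply Theorem 1 b) at $m=n'-\lfloor L/\alpha\rfloor$ for $L=1,2,\dots$. The paths $\theta_i(n'+t/\alpha)$ are then tight on every bounded interval of $\mathbb R$, and each weak limit is a common solution $\theta(\cdot)$ of (4) on $\mathbb R$.

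The family $\{\theta(t)\}$ is tight by (A6), so letting $L\to\infty$ in (8) gives $|\theta(t)|\le\rho$ almost surely. Hence the limit path lies in $\Lambda$, and
$$E\min\Big\{1,\max_{i,\;k\le T/\alpha}\mathrm{dist}(\theta_i(n'+k),\Lambda)\Big\}\to0$$
for each fixed $T$. The same then holds for $T=T_{\alpha,\beta}$ growing slowly enough.

b) Put $\chi(\theta)=\min\{1,\mathrm{dist}(\theta,\Sigma)\}$ and $\mu(n)=E\max_i\chi(\theta_i(n))$. Since $G$ has closed graph, its elements are bounded away from zero on the compact set $\{|\theta|\le\rho,\ \chi\ge\epsilon\}$. Also $J$ is bounded on $\{|\theta|\le\rho\}$. By Lemma 3 a), the total time that a limit path spends in $\{\chi\ge\epsilon\}$ is at most a constant $t_\epsilon$.

So the average of $\mu$ over the $\lfloor L/\alpha\rfloor$ steps following $n'$ has upper limit at most $\epsilon+t_\epsilon/L$. This holds for every admissible $n'$. Cut the window into blocks of that length and apply it at the start of the worst block. Letting $L\to\infty$ and then $\epsilon\to0$ shows that the window average $\bar\mu$ of $\mu$ tends to zero. Finally, $\mu(n'+k)\le\sqrt{\bar\mu}$ for all but a fraction $\sqrt{\bar\mu}$ of the window. ■

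*Remark 3:* If $J$ is constant on $\Sigma$, for instance when the stationary point is unique, then $\Lambda=\Sigma$. Indeed, by the bound $t_\epsilon$, a bounded solution on $\mathbb R$ comes arbitrarily close to $\Sigma$ at both ends. Lemma 3 a) then makes it constant.

## V. An Example

In [1, (24)] the words "for some $k$" stand outside the probability, as in Theorem 2 b). Moving them inside would assert Theorem 2 a) with $\Sigma$ in place of $\Lambda$. That assertion is false under (A1)–(A9), as we now show. The proofs above do not depend on this section.

Take one state, actions $0,1,2$ with scalar features $\phi(a)=a$, and $\gamma=1/2$. Use the greedy policy, choosing action 0 at ties. Agents $i=1,2$ have $q_i=1$, always play action $i$, and receive rewards $-2$ and $1$ respectively. Let $a_{11}=a_{22}=0.45$, $a_{12}=a_{21}=0.55$, $\theta_i(0)=-1$ and $w_i(0)=0$. The iteration is deterministic, with
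$$\delta_1=-2+\theta_1^+-\theta_1,\qquad\delta_2=1+\theta_2^+-2\theta_2,$$
$$u_i=i\,\delta_i-y_i1_{\theta_i>0},\qquad y_i(n+1)=y_i+i^2\beta(\delta_i-y_i).$$

For $\alpha\le1/10$ and $\beta\le1/4$, the box $\theta_i\in[-2,1]$, $y_1\in[-2,0]$, $y_2\in[0,5]$ is invariant, which gives (A6). The scalar in (A9) is at least 2, and the other assumptions are immediate. Here $J=5+5\theta^2$ for $\theta\le0$ and $J=4+(1-\theta)^2$ for $\theta\ge0$. So $\Sigma=\{0,1\}$, and the solution of (4) from $-1$ is $-e^{-5t/2}$.

Suppose the stronger assertion held for all admissible $n'$. Then, for some large $L$ and all small $\beta$ and $\alpha/\beta$, both iterates would be within $0.01$ of $\Sigma$ for all $n\ge L/\alpha$. By Theorem 1 they are near 0 at time $L/\alpha$, and by (7) they cannot jump to 1. So they would stay within $0.01$ of 0 forever.

Fix such step sizes. Eventually $u_1$ is within $0.05$ of $-2\cdot1_{\theta_1\le0}$, and $u_2$ is within $0.05$ of $1+1_{\theta_2\le0}$. Hence $0.9\le u_2-u_1\le4.1$. The difference $\Delta=\theta_1-\theta_2$ obeys
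$$\Delta(n+1)=[\alpha(u_2-u_1)-\Delta(n)]/10.$$
So eventually $|\Delta|\le\alpha/2$, and thereafter $\Delta\ge0.04\alpha$.

If $\theta_1>0$, then $u_1+u_2\ge0.9$. Otherwise $\theta_2\le-0.04\alpha$, and $u_1+u_2=-\theta_1-4\theta_2\ge0.16\alpha$. Thus $\theta_1+\theta_2$ grows by at least a fixed amount at every step, a contradiction.

The same model with rewards $3$ and $-1$ justifies Remark 1. With the rule for ties fixed, the mean field is $(1-5\theta)/2$ for $\theta\le0$ and $-(1+\theta)/2$ for $\theta>0$. It has no zero and no solution starting at 0, whereas $0\in G(0)$.

## VI. Conclusion

The convergence theorems of [1] follow from a pathwise energy inequality, a weighted law of large numbers and two elementary properties of the mean field. Over long late windows, the iterates stay near a bounded invariant set, and at almost all times in such a window they are near stationary points. The example shows that "almost all" cannot be replaced by "all". Like [1], the proof assumes tightness (A6) and gives no rate.
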